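# A FACIAL CRITERION FOR HIGHER-ORDER SYMMETRIC STRONG DUALITY IN MULTIOBJECTIVE PROGRAMMING OVER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Tang, Yang and Gao for higher-order symmetric programs with $k$ objectives assumes that an $m\times m$ Hessian $H$ is definite. Keeping their other hypotheses, we determine which matrices $H$ guarantee a dual feasible point with the value of a given efficient primal solution, provided that the constraint cone is pointed and its dual cone is facially exposed. They are the nonsingular matrices for which $z^TH^{-1}z$ has no nontrivial zero on the faces of the dual cone of dimension at most $m-k$, and changes sign on no face of dimension $m-k+1$. Sufficiency needs neither restriction on the cone. For every other nonsingular $H$, facial exposedness allows us to construct an arbitrarily large duality gap while the pseudoinvexity hypotheses of weak duality hold.

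## 1. Introduction

Symmetric dual programs go back to Dorn [7] and to Dantzig et al. [5]. Bazaraa and Goode [2] placed them over convex cones, and Chandra and Kumar [3] treated them under pseudoinvexity. Higher-order duals originate with Mangasarian [11].

Much of the later work on higher-order multiobjective symmetric duality concerns the hypotheses of the strong duality theorem. Agarwal et al. [1] repaired such a theorem for a nondifferentiable Mond–Weir pair. Yang et al. [16] proved another version, from which Debnath et al. [6] removed one hypothesis. Yang et al. [17] established corrected strong and converse theorems over cones. Tang, Yang and Gao [14] revised the models of Kassem [10] and proved strong duality when the Hessian $H=\nabla_{pp}h$ of the higher-order term is positive or negative definite. These results give sufficient conditions. To our knowledge, no necessary and sufficient condition on $H$ has been given for the pair of [14].

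We find such a condition, which we call $k$-admissibility. It involves the faces of the dual cone and becomes weaker as the number $k$ of objectives grows. The other hypotheses of [14] are kept throughout.

- A $k$-admissible Hessian guarantees dual feasibility and equal objective values (Theorem 3.2).
- If the dual cone is facially exposed or $k=1$, every other nonsingular matrix is the Hessian in an example with an arbitrarily large duality gap. The weak duality hypotheses of [14] hold in this example (Theorem 3.3).
- If the cone is also pointed, singular matrices fail as well, so the criterion is exact (Theorem 3.5).

Two further limits emerge. A positive definite Hessian never occurs under the hypotheses of [14] (Lemma 3.1). Also, if pseudoinvexity is imposed for all values of the higher-order variable, as in [14], a nonsingular Hessian is compatible with the conclusion only when it is negative definite (Proposition 3.6). The indefinite cases of Theorem 3.2 therefore concern the part of strong duality that uses no convexity, and problems where weak duality is known for another reason, such as Example 3.1.

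The multiplier computation in Theorem 3.2 follows [14]. The additional idea is to apply it at nearby weight vectors, which leave the objective unchanged. The dimension count that follows is the classical one of Dubins [8] and Pataki [12]. On the orthant, our condition is expressed through copositivity of principal submatrices, for which see [4, 15].

Section 2 introduces admissible matrices. Section 3 contains the duality theorems and the examples, and Section 4 concludes.

## 2. Preliminaries

Let $K\subset\mathbb R^k$, $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ be closed convex cones with nonempty interiors, with $K$ pointed and $1\le k\le m$. A superscript $+$ denotes the positive dual cone, and $a\preceq a'$ means $a'-a\in K$. Fix $e\in\operatorname{int}K$ and put
$$D=C_2^+,\qquad \Lambda=\{\lambda\in\operatorname{int}K^+:\lambda^Te=1\}.$$
The cone $D$ is pointed and $\Lambda$ is bounded.

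For $z\in D$, let $F(z)$ be the smallest face of $D$ containing $z$. It contains $z$ in its relative interior. The cone $D$ is *facially exposed* if every face has the form $D\cap\beta^\perp$ with $\beta\in C_2$. Polyhedral, second-order and semidefinite cones have this property.

A feasible point $\bar\xi$ is *efficient* for minimizing $\varphi$ if no feasible $\xi$ has $\varphi(\bar\xi)-\varphi(\xi)\in K\setminus\{0\}$. Local efficiency, and efficiency for maximization, are defined accordingly. We use the following Fritz John conditions; compare [13].

**Lemma 2.1.** *Let $X$ be convex and let $\varphi,c_1,c_2$ be $C^1$ near $\bar\xi$. If $\bar\xi$ is locally efficient for $\varphi$ on $\{\xi\in X:c_1\le0,\ c_2\le0\}$, there are $\alpha\in K^+$ and $\mu,\delta\ge0$, not all zero, such that $\mu c_1(\bar\xi)=\delta c_2(\bar\xi)=0$ and*
$$\nabla(\alpha^T\varphi+\mu c_1+\delta c_2)(\bar\xi)^T(\xi-\bar\xi)\ge0\qquad(\xi\in X).$$

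*Proof.* No direction in $X-\bar\xi$ gives $\varphi$ a derivative in $-\operatorname{int}K$ and all active constraints a negative derivative. Separate the convex set of these derivatives from the corresponding open cone. ∎

**Definition 2.2.** A symmetric $m\times m$ matrix $H$ is *$k$-admissible* for $D$ if it is nonsingular and the form $Q(z)=z^TH^{-1}z$ satisfies:

(a) $Q(z)\ne0$ for every nonzero $z$ in a face of $D$ of dimension at most $m-k$;

(b) $Q$ does not take both signs on any face of $D$ of dimension $m-k+1$.

**Lemma 2.3.** *A nonsingular symmetric $H$ fails to be $k$-admissible if and only if there are $z\in D\setminus\{0\}$ and a $k$-dimensional subspace $V$ such that*
$$V\cap\operatorname{span}F(z)=\mathbb Rz,\qquad H^{-1}z\perp V.\tag{1}$$

*Proof.* Assume (1). Then $Q(z)=0$ and $\dim F(z)\le m-k+1$. If this inequality is strict, (a) fails. Otherwise $V+\operatorname{span}F(z)=\mathbb R^m$, so some $d\in\operatorname{span}F(z)$ has $d^TH^{-1}z\ne0$. For small $t>0$ the points $z\pm td$ lie in $F(z)$ and give $Q$ opposite signs. Thus (b) fails.

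For the converse, we first find $z\in D\setminus\{0\}$ with $Q(z)=0$ such that
$$E=\operatorname{span}F(z)\cap(H^{-1}z)^\perp$$
has dimension at most $m-k$. If (a) fails, this is immediate. If (b) fails, take $z_1,z_2$ in a face of dimension $m-k+1$ with $Q(z_1)<0<Q(z_2)$. On the open segment between them, $Q$ has a simple zero $z$, so $(z_2-z_1)^TH^{-1}z\ne0$. Since $z_1,z_2\in F(z)$ and $\dim F(z)\le m-k+1$, this $z$ is as required.

A complement of $E$ in $(H^{-1}z)^\perp$ has dimension at least $k-1$. Let $V$ be spanned by $z$ and $k-1$ independent vectors of that complement. ∎

**Remark 1.** Definite matrices are always admissible. For nonsingular $H$ the criterion has the following special forms.

(i) For $k=1$, Lemma 2.3 says that $Q$ has no zero on the convex set $D\setminus\{0\}$. That is, $H^{-1}$ or $-H^{-1}$ is strictly copositive on $D$. For $k=m$, conditions (a) and (b) hold automatically.

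(ii) Let $D=\mathbb R^m_+$ and $k<m$. Conditions (a) and (b) give the diagonal entries of $H^{-1}$ a common strict sign. Hence $H$ is $k$-admissible exactly when, for one of $\pm H^{-1}$, all principal submatrices of order $m-k$ are strictly copositive and all those of order $m-k+1$ are copositive.

(iii) Let $D$ be the second-order cone and $2\le k\le m-1$. Its nonzero proper faces are rays, so the criterion says that $Q$ has no zero on the connected set $\partial D\setminus\{0\}$. By Finsler's lemma [9], this means that $\pm H^{-1}+t\operatorname{diag}(1,-1,\dots,-1)$ is positive definite for some sign and some $t\in\mathbb R$.

**Example 2.1.** Let $D=\mathbb R^m_+$ and $H^{-1}=\theta\mathbf 1\mathbf 1^T-I$, where $0<\theta<1$ and $\theta\ne1/m$. By Remark 1, $H$ is $k$-admissible if and only if $\theta\le1/(m-k+1)$. Thus the admissible classes are different for all $k=1,\dots,m$.

## 3. Higher-order symmetric duality

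Let $f(x,y)\in\mathbb R^k$, $h(x,y,p)\in\mathbb R$ and $g(u,v,r)\in\mathbb R$ be $C^2$ functions of $x,u,r\in\mathbb R^n$ and $y,v,p\in\mathbb R^m$. Write $\nabla_yf$ for the matrix with columns $\nabla_yf_i$, and set
$$\ell=h-p^T\nabla_ph,\qquad \Phi=f+\ell e,\qquad \Psi=f+(g-r^T\nabla_rg)e,$$
$$A(x,y,p)=\nabla_yf+\nabla_ph\,e^T,\qquad B(u,v,r)=\nabla_uf+\nabla_rg\,e^T.$$
The pair of [14] is

$$\text{(MP)}\qquad K\text{-}\min\ \Phi(x,y,p)\quad\text{s.t.}\quad z:=-A(x,y,p)\lambda\in D,\ \ y^Tz\le0,\ \ p^Tz\le0,\ \ x\in C_1,\ \ \lambda\in\Lambda;$$

$$\text{(MD)}\qquad K\text{-}\max\ \Psi(u,v,r)\quad\text{s.t.}\quad \zeta:=B(u,v,r)\lambda\in C_1^+,\ \ u^T\zeta\le0,\ \ r^T\zeta\le0,\ \ v\in C_2,\ \ \lambda\in\Lambda.$$

The weak duality theorem [14, Theorem 3.1] gives $\Psi(u,v,r)-\Phi(x,y,p)\notin K\setminus\{0\}$ for a pair of feasible points under the following strong and strict $K$-pseudoinvexity hypothesis, with given maps $\eta_1,\eta_2$.

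**(W)** We have $\eta_1(x,u)+u\in C_1$ and $\eta_2(v,y)+y\in C_2$. For all $x',r'\in\mathbb R^n$ and $v',p'\in\mathbb R^m$,
$$-B(u,v,r')^T\eta_1(x',u)\notin\operatorname{int}K\ \Longrightarrow\ \Psi(u,v,r')\preceq f(x',v),\tag{2}$$
$$A(x,y,p')^T\eta_2(v',y)\notin\operatorname{int}K\ \Longrightarrow\ f(x,v')-\Phi(x,y,p')\notin K\setminus\{0\}.\tag{3}$$

At a feasible point $(\bar x,\bar y,\bar\lambda,\bar p)$ of (MP), put
$$A=A(\bar x,\bar y,\bar p),\qquad \bar z=-A\bar\lambda,\qquad H=\nabla_{pp}h(\bar x,\bar y,\bar p).$$
Besides definiteness of $H$, the strong duality theorem [14, Theorem 3.2] rests on three hypotheses, stated here as its proof uses them.

**(A1)** The columns of $A$ are linearly independent.

**(A2)** If $\bar p^T\bar z=0$, then $\bar p=0$.

**(A3)** At $(\bar x,\bar y,0)$ we have $h=g$, $\nabla_yh=\nabla_ph$ and $\nabla_xh=\nabla_rg$.

**Lemma 3.1.** *If $(\bar x,\bar y,\bar\lambda,\bar p)$ is locally efficient for (MP) and $H$ is nonsingular, then $\bar p^T\bar z=0$ and $Q(\bar z)\le0$. In particular, under (A1), $H$ is not positive definite.*

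*Proof.* The inverse function theorem gives a $C^1$ curve with $p(0)=\bar p$ and
$$\nabla_ph(\bar x,\bar y,p(t))=\nabla_ph(\bar x,\bar y,\bar p)-t\bar z.$$
At $(\bar x,\bar y,\bar\lambda,p(t))$ we have $z=(1+t)\bar z$. Put $\vartheta(t)=p(t)^T\bar z$. Then
$$\vartheta(0)\le0,\qquad \vartheta'(0)=-Q(\bar z),\qquad \tfrac{d}{dt}\ell(\bar x,\bar y,p(t))=\vartheta(t).$$
If $\vartheta(0)<0$ or $Q(\bar z)>0$, then $\vartheta(t)<0$ for small $t>0$. These points are feasible and have smaller $\ell$, contrary to local efficiency. Finally, (A1) gives $\bar z\neq0$. ∎

**Theorem 3.2.** (Strong duality) *Let $(\bar x,\bar y,\bar\lambda,\bar p)$ be locally efficient for (MP) and satisfy (A1)–(A3). If $H$ is $k$-admissible for $D$, then $\bar p=0$, the point $(\bar x,\bar y,\bar\lambda,0)$ is feasible for (MD), and the two objective values agree. If the conclusion of weak duality holds between this point and all feasible points of (MD), it is efficient for (MD).*

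*Proof.* Lemma 3.1 and (A2) give $\bar p=0$, and (A3) gives $\Phi(\bar x,\bar y,0)=\Psi(\bar x,\bar y,0)$. Only dual feasibility needs proof. Put $B=B(\bar x,\bar y,0)$.

*Step 1.* Let $\lambda_0\in\Lambda$ be any weight for which $(\bar x,\bar y,\lambda_0,0)$ is locally efficient for (MP). Put $z_0=-A\lambda_0$ and $b=H^{-1}z_0$. We claim that
$$(\bar x,\bar y,\lambda_0,0)\text{ is feasible for (MD)},\qquad\text{or}\qquad A^Tb=0.\tag{4}$$

Since $H$ is nonsingular, the equation $z=-\nabla_yf\,\lambda-\nabla_ph$ locally determines $p$ as a $C^1$ function of $(x,y,\lambda,z)$. Use these variables, with
$$X=C_1\times\mathbb R^m\times\Lambda\times D,\qquad c_1=y^Tz,\qquad c_2=p^Tz.$$
At $p=0$ we have $\nabla_p\ell=0$. Hence, by (A3), the differential of $\Phi$ is $B^Tdx+A^Tdy$. For $e^Td\lambda=0$, the differential of $c_2$ is $-b^T(dz+A\,d\lambda)+R(dx,dy)$ with $R$ linear. Lemma 2.1 gives $\mu\bar y^Tz_0=0$ and
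$$\alpha^T(B^Tdx+A^Tdy)+\mu(z_0^Tdy+\bar y^Tdz)-\delta b^T(dz+A\,d\lambda)+\delta R(dx,dy)\ge0$$
for all increments into $X$.

Suppose $\delta>0$. The increments $dz=\pm z_0$ give $b^Tz_0=0$, that is, $b^TA\lambda_0=0$. The increments of $\lambda$ give $b^TA\,d\lambda=0$ on $e^\perp$. Therefore $A^Tb=0$.

Suppose $\delta=0$. The increments of $y$ give $A(\alpha-\mu\lambda_0)=0$. Thus $\alpha=\mu\lambda_0$, and so $\mu>0$. The increments of $z$ then give $\bar y\in D^+=C_2$. Those of $x$ give $B\lambda_0\in C_1^+$ and $\bar x^TB\lambda_0=0$. This proves (4).

*Step 2.* Suppose that $(\bar x,\bar y,\bar\lambda,0)$ is infeasible for (MD). Then so is $(\bar x,\bar y,\lambda,0)$ for all $\lambda\in\Lambda$ near $\bar\lambda$. Put
$$V=\operatorname{range}A,\qquad F=F(\bar z),\qquad U=V\cap\operatorname{span}F.$$

Let $z\in U$ be close to $\bar z$ and satisfy $\bar y^Tz\le0$. Then $z\in F$, and $z$ is a positive multiple of $-A\lambda$ for some $\lambda\in\Lambda$ close to $\bar\lambda$. The point $(\bar x,\bar y,\lambda,0)$ is feasible for (MP) and has the same objective value as the given solution. It is therefore locally efficient too, and (4) yields $H^{-1}z\perp V$.

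Since $\bar y^T\bar z\le0$, these vectors $z$ include a nonempty open subset of $U$. Hence $H^{-1}U\perp V$.

The nonzero closed pointed cone $V\cap F$ has an extreme ray $\mathbb R_+z^*$. If $d\in V\cap\operatorname{span}F(z^*)$, then $z^*\pm td\in V\cap F$ for small $t$, so $d\in\mathbb Rz^*$. Thus $z^*$ and $V$ satisfy (1), contradicting admissibility. ∎

**Remark 2.** The obstruction in (4) comes from the constraint $p^Tz\le0$, which the weak duality proof of [14] does not use. If that constraint is deleted, the curve in Lemma 3.1 is feasible for both signs of $t$, so again $\bar p^T\bar z=0$. Step 1 then applies with $\delta=0$. For the modified problem, nonsingularity of $H$ suffices.

The next example shows that Theorem 3.2 has instances beyond definiteness, and beyond the criterion for one objective.

**Example 3.1.** Let $C_1=\mathbb R_+$, $K=\mathbb R^2_+$, $e=(1,1)^T$ and $\bar y=(0,0,1)^T$. Let $C_2$ be generated by $(1,0,2)^T$ and $(0,\pm1,2)^T$, so that
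$$D=\{z:z_1\ge-2z_3,\ |z_2|\le2z_3\}.$$
With $s=y-\bar y$, take $g=0$ and
$$f=(-y_1+y_2,\ -y_1-y_2)^T,\qquad h=-\frac{p_1^2+p_2^2}{2}+\frac{p_3^2}{2(1+p_3^2)}+2|s|^2.$$
For $\bar\lambda=e/2$, the point $(0,\bar y,\bar\lambda,0)$ is feasible for both programs, has value $0$, and satisfies (A1)–(A3). Here $H=\operatorname{diag}(-1,-1,1)$. The form $Q$ is negative on $\partial D\setminus\{0\}$, while $Q(0,0,1)=1$. Thus $H$ is $2$-admissible but not $1$-admissible.

At any primal feasible point, $z_1=1+p_1$ and $z_3=|p_3|/(1+p_3^2)^2\le1/2$. Also
$$\ell=\tfrac12(p_1^2+p_2^2)+\tfrac12z_3|p_3|(p_3^2-1)+2|s|^2\ge\tfrac12p_1^2-\tfrac12z_3+2|s|^2.$$
The constraint $y^Tz\le0$ reads $-y_1\ge s_1p_1+s_2z_2+s_3z_3+z_3$. Completing squares gives
$$\bar\lambda^T\Phi=-y_1+\ell\ge\tfrac12z_3-\tfrac18(z_2^2+z_3^2)\ge\tfrac12z_3-\tfrac58z_3^2\ge0.$$
At any dual feasible point, $\bar\lambda^T\Psi=-v_1\le0$. Hence weak duality holds, and the point is efficient for both programs.

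We now show that admissibility cannot be weakened. The construction isolates one primal feasible point, at which the multiplier of $p^Tz\le0$ defeats the duality argument.

**Theorem 3.3.** (Duality gap) *Suppose that $D$ is facially exposed or $k=1$. Let $H$ be symmetric and nonsingular but not $k$-admissible, and let $\gamma>0$. For $C_1=\mathbb R_+$ and $g=0$, there are $C^2$ functions $f,h$, with $h(x,y,0)\equiv0$ and $\nabla_ph(x,y,0)\equiv0$, such that:*

*(i) (MP) has an efficient solution $(0,\bar y,\bar\lambda,0)$ which satisfies (A1)–(A3) and has Hessian $H$;*

*(ii) (MD) is feasible, and all its feasible points satisfy $\Psi(u,v,r)\preceq\Phi(0,\bar y,0)-\gamma e$;*

*(iii) for suitable $\eta_1,\eta_2$, every pair of feasible points satisfies (W).*

*The function $f$ is real analytic. If $D$ is polyhedral or a second-order cone, or if $k=1$, then $h$ can be taken to be a polynomial of degree four.*

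*Proof.* A large parameter $M$ will be chosen last. The letter $c$ denotes constants at least $1$, which may change from line to line but never depend on $M$.

*Step 1: the geometry.* Take $\bar z$ and $V$ as in (1), scaled so that $b=H^{-1}\bar z$ has norm $1$. If $k=1$, put $\beta=0$. Otherwise choose $\beta\in C_2$ exposing $F(\bar z)$. In both cases $F=D\cap\beta^\perp$ satisfies $V\cap\operatorname{span}F=\mathbb R\bar z$.

Fix $\bar\lambda\in\Lambda$ and an $m\times k$ matrix $A$ with range $V$ and $A\bar\lambda=-\bar z$. Then $A^Tb=0$ and $b^T\bar z=\beta^T\bar z=0$. Write $\Delta(z)=\operatorname{dist}(z,\operatorname{span}F)$. The map $d\mapsto Ad$, taken modulo $\operatorname{span}F$, is injective on $e^\perp$. Consequently
$$|A\lambda+\bar z|\le c\,\Delta(A\lambda)\qquad(\lambda\in\Lambda).\tag{5}$$

We next choose a modulus $\sigma$. If
$$\Delta(z)^2\le c\,|z|\,\beta^Tz\qquad(z\in D),\tag{6}$$
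put $\sigma(\nu)=\nu$. Condition (6) is trivial when $\beta=0$. For polyhedral $D$, expansion in generators gives $\Delta(z)\le c\beta^Tz$, and (6) follows because $\Delta(z)\le|z|$. For the ray through $(1,\theta)$ of the second-order cone, take $\beta=(1,-\theta)$. Then $z=(z_0,z')\in D$ satisfies
$$\Delta(z)^2\le\tfrac12(z_0-\theta^Tz')^2+z_0^2-(\theta^Tz')^2\le2z_0\,\beta^Tz.$$

If (6) fails, let
$$\omega(\nu)=\max\{\Delta(z):z\in D,\ |z|\le1,\ \beta^Tz\le\nu\}.$$
This function is nondecreasing, is at most $1$, and tends to $0$ as $\nu\downarrow0$ by compactness. Choose $\varepsilon_j\downarrow0$ with $\omega(\varepsilon_j)\le2^{-j}$ for $j\ge1$, and put
$$\sigma(\nu)=\nu+\sum_{j\ge0}2^{1-j}\frac{\nu}{\nu+\varepsilon_{j+1}}.$$
Considering the least $j$ with $\nu\ge\varepsilon_{j+1}$ shows that $\sigma\ge\omega$.

In either case, $\sigma$ is smooth on $(0,\infty)$ and satisfies
$$\sigma(0+)=0,\qquad 0\le\nu\sigma'\le\sigma,\qquad \nu^2|\sigma''|\le2\sigma.$$
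Set $\psi(\nu)=\nu\sigma(\nu)$. Then $\psi\ge\nu^2$ and $0\le\nu\psi'\le2\psi$. The derivatives of order $j\le2$ of $p\mapsto\psi(|p|)p$ are $O(|p|^{2-j}\sigma(|p|))$. So this map is $C^2$, and its first and second derivatives vanish at $0$.

*Step 2: the data.* Put $a=\sup_{\lambda\in\Lambda}|A\lambda|$ and $L=\max\{24a,12,4\gamma\}$. Use the abbreviations
$$\bar y=\beta+b,\quad Y=y-\beta,\quad s=y-\bar y,\quad \rho=|Y|^2,\quad t=\exp(-x),\quad \nu=|p|.$$
Define
$$f_0(Y)=\rho(4-3b^TY)A^TY+L\left(-\tfrac14\rho^2+\tfrac23\rho\,b^TY-\tfrac12\rho\right)e,$$
$$f(x,y)=f_0(Y)+\kappa(x,\rho)e,\qquad \kappa(x,\rho)=(t-1)\left(1+\tfrac14\rho t\right),$$
$$h(x,y,p)=\tfrac12\rho\,p^THp-M\,(Y^Tp)\,\psi(\nu).$$
Direct calculation gives
$$f(0,\bar y)=-\tfrac{L}{12}e,\qquad \nabla_yf(0,\bar y)=A,\qquad \nabla_{pp}h(0,\bar y,0)=H.$$
Since $\bar y^T\bar z=0$, the point $(0,\bar y,\bar\lambda,0)$ is feasible for (MP). It satisfies (A1)–(A3).

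Euler's identity for homogeneous polynomials gives, for $\lambda\in\Lambda$,
$$Y^T\nabla f_0(Y)\lambda=-12\rho\,(b^Ts)(s^TA\lambda)-L\rho|s|^2\le-\tfrac L2\rho|s|^2.\tag{7}$$
For $x\ge0$, put $\tau=\big(|s|^2+\tfrac12t(1-t)\big)^{1/2}$. Then
$$Y^T\nabla_yf\,\lambda\le-\rho\tau^2.\tag{8}$$
The bounds on $\psi'$ give
$$Y^T\nabla_ph\le\rho\big(Y^THp-M\psi(\nu)\big),\qquad |\nabla_ph|\le\rho\|H\|\nu+3M|Y|\psi(\nu).\tag{9}$$

*Step 3: the primal feasible set.* Let $(x,y,\lambda,p)$ be feasible with $y\ne\beta$. Its constraints imply $0\le\beta^Tz\le-Y^Tz$. By (8) and (9),
$$\rho^{-1}\beta^Tz+\tau^2+M\psi(\nu)\le Y^THp=\bar z^Tp+s^THp.\tag{10}$$
The right side is at most $\|H\|\nu+\frac12\tau^2+\frac12\|H\|^2\nu^2$. For $M\ge\|H\|^2$ it follows that
$$\rho^{-1}\beta^Tz+\tfrac12\tau^2+\tfrac12M\psi(\nu)\le\|H\|\nu.$$
In particular $\nu\le2\|H\|/M$ and $\tau^2\le4\|H\|^2/M$. For large $M$ we therefore have $\nu\le1$, $\tau\le\frac12$ and $\frac14\le\rho\le\frac94$.

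Moreover $M\psi(\nu)\le2\|H\|\nu$, so (9) gives $|\nabla_ph|\le c\nu$. Also $|\nabla_yf-A|\le c\tau$. Hence
$$|z+A\lambda|\le c(\tau+\nu),\qquad |z|\le c,\qquad \beta^Tz\le c\nu.$$
With (5), this yields $|z-\bar z|\le c(\tau+\nu+\Delta(z))$.

Now use $p^Tz\le0$, which gives $\bar z^Tp\le\nu|z-\bar z|$. Substitution in (10) gives
$$\tfrac49\beta^Tz+\tau^2+M\psi(\nu)\le c\nu\big(\tau+\nu+\Delta(z)\big).$$
If (6) holds, the term $c\nu\Delta(z)$ is at most $\frac49\beta^Tz$ plus a constant times $\nu^2$. Otherwise $\Delta(z)\le c\,\omega(\nu)\le c\,\sigma(\nu)$. In both cases,
$$\tfrac12\tau^2+M\psi(\nu)\le c\,\psi(\nu).$$
For $M>c$ this forces $\tau=\nu=0$, that is, $(x,y,p)=(0,\bar y,0)$. Then (10) gives $z=-A\lambda\in F$, and (5) gives $\lambda=\bar\lambda$.

Every other feasible point thus has $y=\beta$. There $h(x,\beta,\cdot)=0$ and
$$\Phi=(t-1)e\succeq-e\succeq-\tfrac L{12}e.$$
This proves (i).

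*Step 4: the dual.* In this step, evaluate $t$ and $\rho$ at $(u,v)$. The dual constraint vector is the scalar
$$\zeta=-t\left(1-\tfrac14\rho+\tfrac12\rho t\right).$$
It is negative for $u\le0$. Dual feasibility therefore requires $u>0$ and $\zeta=0$, which means $\rho>4$ and $t=\frac12-\frac2\rho$. Conversely, every $v\in C_2$ with $|v-\beta|>2$ gives a feasible point in this way, and such $v$ exist.

Since $\kappa$ is a convex quadratic in $t$, a feasible $u$ minimizes $\kappa(\cdot,\rho)$ over $\mathbb R$. In particular $\kappa(u,\rho)\le\kappa(0,\rho)=0$.

Integrate (7) along rays, using $|s|\ge\big||Y|-1\big|$. We obtain
$$\lambda^Tf_0(Y)\le-\frac L2\int_0^{|Y|}w(w-1)^2\,dw\qquad(\lambda\in\Lambda).$$
The integral equals $2/3$ when $|Y|=2$. Thus
$$f_0(Y)\preceq0\ \text{ for all }Y,\qquad f_0(Y)\preceq-\tfrac L3e\ \text{ for }|Y|\ge2.\tag{11}$$
Every dual feasible value is therefore $\preceq-\frac L3e=\Phi(0,\bar y,0)-\frac L4e$. This proves (ii).

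*Step 5: pseudoinvexity.* Take $\eta_1(x,u)=x-u$. The conclusion of (2) always holds at dual feasible points, because $u$ minimizes $\kappa(\cdot,\rho)$.

Take $\eta_2(v,\beta)=v-\beta$. For $x\ge0$, (11) gives $f(x,v')\preceq f(x,\beta)=\Phi(x,\beta,p')$. So the conclusion of (3) always holds when $y=\beta$.

It remains to treat $(x,y)=(0,\bar y)$. Choose $\eta_0$ with $A^T\eta_0=e$, and put
$$\eta_2(v,\bar y)=\begin{cases}-b,&|v-\beta|>2,\\ \eta_0-(3|\eta_0|+1)b,&|v-\beta|\le2.\end{cases}$$
For dual feasible $v$ we have $\eta_2(v,\bar y)+\bar y=\beta\in C_2$. By (9), for all $p$,
$$-b^T\nabla_ph\ge M\psi(\nu)-\|H\|\nu,\qquad |\nabla_ph|\le\|H\|\nu+3M\psi(\nu).$$

If $|v-\beta|\le2$, then $A(0,\bar y,p)^T\eta_2=(1+\eta_2^T\nabla_ph)e$. For large $M$,
$$\eta_2^T\nabla_ph\ge M\nu^2-c\nu>-1.$$
So the premise of (3) never holds.

If $|v-\beta|>2$, then $A(0,\bar y,p)^T\eta_2=(-b^T\nabla_ph)e$. The premise of (3) implies $M\psi(\nu)\le\|H\|\nu$, and hence $\nu\le\|H\|/M$. For large $M$,
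$$|\ell|=\left|-\tfrac12p^THp+M(b^Tp)\nu\psi'(\nu)\right|\le\tfrac52\|H\|\nu^2\le1.$$
By (11), $f(0,v)-\Phi(0,\bar y,p)\preceq(1-\frac L4)e\preceq-2e$. This verifies (3) and proves (iii).

Finally, when (6) holds we have $\psi(\nu)=|p|^2$, and $h$ is a quartic polynomial. ∎

Singular Hessians are excluded by a simpler example, for which we make no claim about (W).

**Proposition 3.4.** *Let $C_2$ be pointed and let $H$ be symmetric and singular. There are polynomial data and an efficient solution of (MP), satisfying (A1)–(A3) and with Hessian $H$, whose value is not attained by (MD).*

*Proof.* Since $D$ has interior points, there are $\bar p\in\ker H$ and $\bar z\in D$ with $\bar p^T\bar z=-1$. Fix $\bar\lambda\in\Lambda$ and a matrix $A$ of rank $k$ with $A\bar\lambda=-\bar z$. Put $S=p^T(H+\bar z\bar z^T)p$ and
$$f=(A+\bar ze^T)^Ty,\qquad h=\tfrac18(6S-S^2),\qquad g=0.$$
At $\bar p$ we have $S=1$, $\nabla_ph=-\bar z$ and $\nabla_{pp}h=H$. Hence $(0,0,\bar\lambda,\bar p)$ is feasible and satisfies (A1) and (A3). It satisfies (A2) because $\bar p^T\bar z\ne0$.

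Since $\bar\lambda^Tf\equiv0$,
$$\bar\lambda^T\Phi=\tfrac38(S-1)^2-\tfrac38,\qquad \bar\lambda^T\Psi\equiv0.$$
The point minimizes $\bar\lambda^T\Phi$, so it is efficient. No dual point has its value. ∎

**Theorem 3.5.** (Characterization) *Let $C_2$ be pointed, and suppose that $D$ is facially exposed or $k=1$. For a symmetric $m\times m$ matrix $H$, the following are equivalent.*

*(i) For all $n,C_1,f,g,h$ and every efficient solution of (MP) with Hessian $H$ satisfying (A1)–(A3), the point $(\bar x,\bar y,\bar\lambda,0)$ is feasible for (MD) and has the same value.*

*(ii) For all such data and solutions, some feasible point of (MD) has the same value.*

*(iii) $H$ is $k$-admissible for $D$.*

*Proof.* Theorem 3.2 gives (iii)⇒(i), and (i)⇒(ii) is clear. Theorem 3.3 and Proposition 3.4 give (ii)⇒(iii). ∎

The next result shows that imposing (W) leaves no room at all among nonsingular Hessians.

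**Proposition 3.6.** *Suppose that $(\bar x,\bar y,\bar\lambda,0)$ is feasible for both programs, satisfies (A3), and satisfies (W) when paired with itself. If $H$ is nonsingular, it is negative definite.*

*Proof.* The dual constraints and (W) give $\eta_1(\bar x,\bar x)^TB(\bar x,\bar y,0)\bar\lambda\ge0$. So (2) applies with $x'=\bar x$ and $r'=0$. It yields $h(\bar x,\bar y,0)=g(\bar x,\bar y,0)\le0$. Similarly, $\eta=\eta_2(\bar y,\bar y)$ satisfies $\eta^T\bar z\ge0$.

Suppose $q^THq>0$. For small $t\ne0$,
$$\ell(\bar x,\bar y,tq)=h(\bar x,\bar y,0)-\tfrac12t^2q^THq+o(t^2)<0.$$
Then (3), with $v'=\bar y$, forces $A(\bar x,\bar y,tq)^T\eta\in\operatorname{int}K$. Hence $\eta\ne0$ and
$$0<-\eta^T\bar z+t\,\eta^THq+o(t)$$
for both signs of $t$. It follows that $\eta^THq=0$. This holds on an open set of vectors $q$, so $H\eta=0$, a contradiction. ∎

We finish with the converse theorem.

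**Theorem 3.7.** (Converse duality) *Let $(\bar u,\bar v,\bar\lambda,\bar r)$ be locally efficient for (MD). Suppose that:*

*(i) $\nabla_{rr}g(\bar u,\bar v,\bar r)$ is $k$-admissible for $C_1^+$, with $n$ in place of $m$;*

*(ii) $B(\bar u,\bar v,\bar r)$ has rank $k$;*

*(iii) $\bar r^TB(\bar u,\bar v,\bar r)\bar\lambda=0$ implies $\bar r=0$;*

*(iv) $g=h$, $\nabla_ug=\nabla_rg$ and $\nabla_vg=\nabla_ph$ at $(\bar u,\bar v,0)$.*

*Then $(\bar u,\bar v,\bar\lambda,0)$ is feasible for (MP) and has the same value. Condition (i) is exact in the sense of Theorem 3.5 when $C_1$ is pointed and either $C_1^+$ is facially exposed or $k=1$.*

*Proof.* Interchange $C_1$ and $C_2$, and replace $f,h,g$ by $-f(y,x)$, $-g(y,x,p)$ and $-h(y,x,r)$. This interchanges the two programs. Admissibility is unchanged when a matrix is negated, so Theorems 3.2 and 3.5 apply. ∎

## 4. Conclusion

For pointed cones with facially exposed duals, and under (A1)–(A3), we have identified exactly the Hessians that guarantee a dual feasible point of equal value for the pair of Tang, Yang and Gao [14]. With $k$ objectives, only faces of the dual cone of dimension at most $m-k+1$ matter. Outside this class, every nonsingular Hessian admits an arbitrarily large duality gap, even under the pseudoinvexity hypotheses of weak duality. For $k\ge2$ and dual cones with non-exposed faces, we have proved sufficiency of the criterion but not necessity.
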